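\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lg}{\mathcal L}
\newcommand{\ind}[1]{\chi_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the analytical solution to an investment problem
with adverse shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nunes and Pimentel gave a closed formula for the value of an investment option
when demand and cost are independent geometric jump diffusions whose expected
profit and cost grow more slowly than the discount rate. The statement in their
2015 preprint is false as printed: a sign in the characteristic equation must be
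changed, and the jumps must be restricted. With the sign corrected, we prove
that the formula solves the Hamilton--Jacobi--Bellman equation, and is the value
function, exactly when demand never jumps up and cost never jumps down. The
proof writes the formula as the minimum of a one-parameter family of smooth
supersolutions. It needs no verification theorem, It\^o formula, change of
measure or fluctuation theory. For all other jump laws, a known running-maximum
argument gives the optimal threshold and the value as expectations.
\end{abstract}

\section{Introduction}

A firm that is free to choose the date of an irreversible investment holds a
real option, and valuing it is an optimal stopping problem. The standard
reference is \cite{DP}. When the value of the project and its cost are geometric
Brownian motions, the firm should wait until their ratio reaches a threshold,
and until then the option value is a power function \cite{MS}.

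Nunes and Pimentel \cite{NP} allow Poisson shocks in both the demand $x$ and the
cost $i$. Investing yields $g=p-i$, where $p=cx^\theta$ is the present value of
the additional profit. Their main result (Proposition~2 and Corollary~1 of
\cite{NP}) concerns a function $F$ that equals a power function $H$, with
exponent $r_0$, when $x^\theta/i$ is below an explicit threshold, and equals $g$
otherwise. It states that $F$ solves the Hamilton--Jacobi--Bellman (HJB)
equation of the problem, with the usual boundary conditions. A verification
theorem \cite{OS} is invoked to identify $F$ with the value function.

Our contribution has two parts. The first is a short proof, based on the
identity
\[
F=\min_{0\le a\le1}\big\{a^{r_0}H+(1-a)p\big\}.
\]
Each function in braces is smooth, lies above $g$, and becomes a supermartingale
when discounted. So $F$ bounds the value of every policy. Moreover, at each
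point one of these functions touches $F$ from above, and this decides whether
the HJB equation holds there.

The second part is the exact scope of the result, because \emph{the statement in
\cite{NP} is false as printed}. One term of the equation for $r_0$ has the wrong
sign. Also, jumps of both signs are allowed there, whereas the formula fails as
soon as demand can jump up or cost can jump down. We correct the sign, prove the
result in every remaining case, and prove that it fails in the excluded ones.
The assumption $h>\sigma_I^2$ of \cite{NP} is weakened to $h>0$ (the notation is
in Section~2). The role of the direction of the jumps is known: Nunes, Pimentel
and Prior \cite{NPP} later described the earlier work as a case in which jumps
always lead to the continuation region, and studied the equation that arises
otherwise. All our comments on \cite{NP} refer to the 2015 preprint; we have not
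consulted the journal version.

There are other routes to the corrected formula. One can take the cost as
num\'eraire \cite{GS,FM}, apply Mordecki's solution of the perpetual call
problem for L\'evy processes \cite{Mo}, and insert the law of the supremum of a
process without positive jumps. More general jump diffusions with negative jumps
are treated in \cite{AMR}, by comparison with continuous diffusions.

The closest earlier argument is that of Beibel and Lerche \cite{BL}, which
Baurdoux \cite{Ba} carried over to one-sided jumps. From them we take the idea
of bounding the discounted payoff by a power martingale and stopping when the
two meet. Describing stopping points through a family of harmonic majorants is
also an established technique \cite{CI}. However, the majorant $H$ alone is
sharp only up to the threshold. What we add is the explicit family above, which
mixes $H$ with the strictly superharmonic function $p$. It covers both sides of
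the threshold at once and also yields the HJB equation. Its member $a=0$ gives
the estimate that replaces the change of measure in the Beibel--Lerche method.

Section~2 recalls the model, and Section~3 contains the main theorem and its
proof. Section~4, which is not needed for that proof, treats arbitrary jumps by
a method of Bank and F\"ollmer \cite{BF}. Section~5 concludes, and Section~6
contains a routine moment computation.

\section{The model}

We work with the model of \cite{NP} and keep most of its notation.

\subsection{The dynamics of demand and cost}

The demand $X$ and the cost $I$ start from $(x,i)\in(0,\infty)^2$. For
$Y\in\{X,I\}$,
\[
Y_t=Y_0\exp\Big[\Big(\mu_Y-\frac{\sigma_Y^2}{2}-\lambda_Ym_Y\Big)t
+\sigma_YW^Y_t\Big]\prod_{l=1}^{N^Y_t}\big(1+U^Y_l\big).
\]
Here $\sigma_Y>0$, $W^Y$ is a Brownian motion, $N^Y$ is a Poisson process of
rate $\lambda_Y\ge0$, and the $U^Y_l$ are copies of a variable $U^Y>-1$ with
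finite mean $m_Y$. All these objects are independent. Stopping times refer to
the usual augmentation of the filtration of $(X,I)$ and may be infinite. The
generator is
\begin{align*}
\Lg u={}&\tfrac12\sigma_X^2x^2u_{xx}+\tfrac12\sigma_I^2i^2u_{ii}
+(\mu_X-\lambda_Xm_X)xu_x+(\mu_I-\lambda_Im_I)iu_i\\
&+\lambda_X\E\big[u(x(1+U^X),i)-u(x,i)\big]
+\lambda_I\E\big[u(x,i(1+U^I))-u(x,i)\big].
\end{align*}
For $k\in\R$ put
\[
\psi_Y(k)=(\mu_Y-\lambda_Ym_Y)k+\tfrac12\sigma_Y^2k(k-1)
+\lambda_Y\big(\E[(1+U^Y)^k]-1\big),
\]
with the last term omitted if $\lambda_Y=0$. This is a convex function with
values in $(-\infty,\infty]$. The following standard fact is checked in
Section~6.

\begin{lemma}\label{powers}
Let $u(x,i)=x^\alpha i^\beta$, and suppose that
$\gamma=\psi_X(\alpha)+\psi_I(\beta)$ is finite. Then $\Lg u=\gamma u$, and
$e^{-\gamma t}u(X_t,I_t)$ is a martingale.
\end{lemma}

We use only two general results. One is the strong Markov property of $(X,I)$.
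The other is optional stopping: if $Z$ is right-continuous, $Z_0$ is constant
and $\tau$ is a stopping time, then $\E Z_{\tau\wedge t}=Z_0$ when $Z$ is a
martingale, and $\E[Z_\tau\ind{\tau<\infty}]\le Z_0$ when $Z$ is a nonnegative
supermartingale.

\subsection{The valuation model}

A firm that invests at time $\tau$ pays $I_\tau$. After a delay $n\ge0$, its
profit rate rises from $\kappa_0X_t^\theta$ to $\kappa_1X_t^\theta$, where
$\kappa_1>\kappa_0>0$ and $\theta>0$. With discount rate $\rho$, the performance
criterion is
\[
J^\tau(x,i)=\E\Big[\Big(\int_{\tau+n}^\infty e^{-\rho t}
(\kappa_1-\kappa_0)X_t^\theta\,dt-e^{-\rho\tau}I_\tau\Big)\ind{\tau<\infty}\Big].
\]
The next assumption is in force throughout.

\begin{assumption}\label{ass}
$\rho>\mu_I$ and $h:=\rho-\psi_X(\theta)>0$.
\end{assumption}

Define
\[
c=(\kappa_1-\kappa_0)\frac{e^{-hn}}{h},\qquad p(x,i)=cx^\theta,\qquad
g(x,i)=cx^\theta-i.
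\]
For any function $u$ of $(x,i)$, we write $\widehat u_t=e^{-\rho t}u(X_t,I_t)$
and $\widehat u_\infty=0$. By Lemma~\ref{powers},
\begin{equation}\label{p}
(\rho-\Lg)p=hp,\qquad \E\,\widehat p_t=e^{-ht}p(x,i),
\end{equation}
and both $\widehat p_t$ and $e^{-\rho t}I_t$ are positive supermartingales. In
particular, $\widehat g_\tau$ is integrable for every stopping time $\tau$.

\begin{proposition}\label{criterion}
For every stopping time $\tau$, $J^\tau(x,i)=\E\,\widehat g_\tau$.
\end{proposition}

\begin{proof}
By \eqref{p} and the strong Markov property,
$\E\,\widehat p_{\tau+s}=e^{-hs}\,\E\,\widehat p_\tau$. Integrate over $s\ge n$
and multiply by $(\kappa_1-\kappa_0)/c$.
\end{proof}

\section{The optimal stopping time problem}

The value function is $V=\sup_\tau J^\tau$, and the associated HJB equation is
\begin{equation}\label{HJB}
\min\{\rho u-\Lg u,\;u-g\}=0 .
\end{equation}
Write $q=x^\theta/i$ and $Q_t=X_t^\theta/I_t$. We call the shocks \emph{adverse}
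if $Q$ has no upward jumps, that is, if
\[
\lambda_X\,\mathbb P(U^X>0)=\lambda_I\,\mathbb P(U^I<0)=0 .
\]

\subsection{The candidate solution}

Let
\begin{equation}\label{j}
j(r)=\psi_X(\theta r)+\psi_I(1-r)-\rho .
\end{equation}
This function is convex, with $j(0)=\mu_I-\rho<0$ and $j(1)=-h<0$. Hence it has
at most one positive root $r_0$, and $r_0>1$. For adverse shocks the root
exists, because on $[1,\infty)$ the function $j$ is then a quadratic with
positive leading coefficient plus a bounded continuous function.

Whenever $r_0$ exists, set
\[
q^\star=\frac{r_0}{c(r_0-1)},\qquad
H(x,i)=\frac{i}{r_0-1}\Big(\frac q{q^\star}\Big)^{r_0}
=\Big(\frac{cx^\theta}{r_0}\Big)^{r_0}\Big(\frac{r_0-1}{i}\Big)^{r_0-1}.
\]
By Lemma~\ref{powers}, $(\rho-\Lg)H=0$ and $\widehat H$ is a martingale. The
formula of \cite{NP} is
\[
F(x,i)=\begin{cases}H(x,i),& q<q^\star,\\ g(x,i),& q\ge q^\star.\end{cases}
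\]
Note that $F>0$. Its second derivatives are discontinuous across the curve
$q=q^\star$, so, as usual, \eqref{HJB} is understood off that curve (see also
Remark~\ref{meaning}).

\subsection{Writing the candidate as a minimum}

For $0\le a\le1$, let $F_a=a^{r_0}H+(1-a)p$.

\begin{lemma}\label{envelope}
We have $g\le F=\min_{0\le a\le1}F_a$. In particular, $F\le F_0=p$ and
$F\le F_1=H$. Moreover, $F>g$ exactly when $q<q^\star$, and $F<H$ exactly when
$q>q^\star$.
\end{lemma}

\begin{proof}
Let $\varphi(y)=y^{r_0}-1-r_0(y-1)$. Since $p=\frac{i}{r_0-1}\,r_0\,q/q^\star$,
\begin{equation}\label{key}
F_a-g=a^{r_0}H-ap+i=\frac{i}{r_0-1}\,\varphi\Big(\frac{aq}{q^\star}\Big).
\end{equation}
The function $\varphi$ decreases strictly on $[0,1]$, vanishes at $1$, and
increases strictly afterwards. So $F_a\ge g$, and the unique minimizer is
$a=\min\{1,q^\star/q\}$. The minimum is $H>g$ if $q<q^\star$, and it is $g$
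otherwise.
\end{proof}

\subsection{Solution of the problem}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and suppose that the function \eqref{j} has a
positive root, as it always does for adverse shocks.
\begin{itemize}
\item[i)] $F$ is $C^1$, $F(0^+,i)=0$, and on the curve $q=q^\star$ we have $F=g$
and $\nabla F=\nabla g$. Moreover, $V\le F$.
\item[ii)] If the shocks are adverse, then $V=F$, and
$\tau^\star=\inf\{t\ge0:Q_t\ge q^\star\}$ is optimal.
\item[iii)] $F$ solves \eqref{HJB} if and only if the shocks are adverse.
\end{itemize}
\end{theorem}

\begin{proof}
i) The limit at $x=0$ follows from $0<F\le p$. Since $\varphi(1)=\varphi'(1)=0$,
identity \eqref{key} with $a=1$ shows that $H-g$ and its gradient vanish on the
curve. For all $\tau$ and $a$, the inequality $g\le F_a$ and optional stopping
give
\[
J^\tau(x,i)\le a^{r_0}\,\E\,\widehat H_\tau+(1-a)\,\E\,\widehat p_\tau
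\le F_a(x,i).
\]
Minimizing over $a$ yields $V\le F$.

\medskip
ii) If $q\ge q^\star$, then $\tau^\star=0$ and $J^{\tau^\star}=g=F$. Let
$q<q^\star$. As $Q$ has no upward jumps, $Q_{\tau^\star}=q^\star$ whenever
$\tau^\star<\infty$. Thus $\widehat H=\widehat g\ge0$ at time $\tau^\star$, and
$\widehat H=\widehat F\le\widehat p$ before it. Therefore
\[
F(x,i)=\E\,\widehat H_{\tau^\star\wedge t}
\le\E\,\widehat g_{\tau^\star}+\E\,\widehat p_t
=J^{\tau^\star}(x,i)+e^{-ht}p(x,i).
\]
Letting $t\to\infty$ gives $F\le J^{\tau^\star}\le V$, and i) gives equality.

\medskip
iii) Fix a point with $q\ne q^\star$, and choose $a$ such that $F_a=F$ at this
point. The function $d=F_a-F$ satisfies $0\le d\le F_a$ everywhere, so its jump
terms are finite. At the chosen point $d$ is smooth and attains its minimum $0$.
There $\nabla d=0$ and $d_{xx},d_{ii}\ge0$, whence $\Lg d\ge0$ and
\begin{equation}\label{touch}
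(\rho-\Lg)F=(\rho-\Lg)F_a+\Lg d=(1-a)hp+\Lg d\ge0 .
\end{equation}
If $q>q^\star$, then $F=g$, so \eqref{HJB} holds. If $q<q^\star$, then $F>g$,
$a=1$, and $d=H-F$ vanishes near the point. So \eqref{HJB} holds there if and
only if
\begin{equation}\label{defect}
(\rho-\Lg)F=\lambda_X\E\,d\big(x(1+U^X),i\big)
+\lambda_I\E\,d\big(x,i(1+U^I)\big)
\end{equation}
is zero. By Lemma~\ref{envelope}, this means that almost surely no jump takes
$Q$ from $q$ to a level above $q^\star$. That is true for every $q<q^\star$
exactly when the shocks are adverse.
\end{proof}

The next three remarks compare Theorem~\ref{main} with the statement in
\cite{NP}.

\begin{remark}[The direction of the jumps]
In \cite{NP} the generator is applied to each branch of $F$ separately, so the
term \eqref{defect} is lost. For a numerical counterexample, take
\[
\theta=c=\sigma_X=\sigma_I=\lambda_X=1,\quad U^X\equiv1,\quad
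\mu_X=\mu_I=\lambda_I=0,\quad\rho=3 .
\]
Then $h=3$ and $j(r)=r^2-2r+2^r-4$, so $r_0=q^\star=2$ and $H=x^2/(4i)$. At
$(x,i)=(3/2,1)$ we find $F-g=1/16$ and $(\rho-\Lg)F=1/4$, contradicting
\eqref{HJB}.
\end{remark}

\begin{remark}[The sign]
The function printed in equation (19) of \cite{NP} is $j(r)+\sigma_I^2r$,
because its linear coefficient contains $\mu_I-\sigma_I^2/2$ in place of
$\mu_I+\sigma_I^2/2$. This is the origin of the assumption $h>\sigma_I^2$ made
there. Suppose that $H$ and $F$ are built from a root $r>1$ of the printed
function. Lemma~\ref{envelope} still holds, but now $(\rho-\Lg)H=\sigma_I^2rH$.
The first equality in \eqref{touch} then gives $(\rho-\Lg)F>0$ wherever $F>g$.
So with the printed sign \eqref{HJB} fails, even when there are no jumps.
\end{remark}

\begin{remark}[The meaning of ``the solution'']\label{meaning}
The jump terms of $\Lg F$ are continuous, by $0<F\le p$ and dominated
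convergence. By \eqref{touch}, equation \eqref{HJB} therefore also holds on the
curve $q=q^\star$, with the second derivatives taken from either side. The
equation and the boundary conditions in i) do not determine a unique function,
since $H$ satisfies them too. What singles out $F$ is part ii).
\end{remark}

\section{Shocks in both directions}

We now drop the restriction on the jumps, and we do not require $r_0$ to exist.
Up to a change of num\'eraire, the next result is due to Mordecki \cite{Mo}; see
also \cite{FM}, and \cite{DLT} for random walks. The proof is the
running-maximum argument of Bank and F\"ollmer \cite{BF}, which we write out so
that every case of the model is covered.

Let $S_{s,t}=\sup_{s\le v\le t}Q_v$, $S_t=S_{0,t}$ and
$\tau_y=\inf\{t\ge0:Q_t\ge y\}$. Starting the process from $(1,1)$, define
$\bar q$ by
\begin{equation}\label{qbar}
\frac1{\bar q}=\E^{(1,1)}\int_0^\infty\frac{h\,\widehat p_t}{S_t}\,dt .
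\end{equation}
The right side lies in $(0,c]$, by \eqref{p} and because $1\le S_t<\infty$.

\begin{proposition}\label{general}
Under Assumption~\ref{ass}, the time $\tau_{\bar q}$ is optimal, and
\begin{equation}\label{Vgeneral}
V(x,i)=\E\int_0^\infty h\,\widehat p_t\Big(1-\frac{\bar q}{S_t}\Big)^+dt .
\end{equation}
\end{proposition}

\begin{proof}
Moving the starting point from $(1,1)$ to $(x,i)$ multiplies $\widehat p_t/S_t$
by $i$. So \eqref{p} and \eqref{qbar} give
$g(x,i)=\E\int_0^\infty h\,\widehat p_t(1-\bar q/S_t)\,dt$. By the strong Markov
property,
\[
J^\tau(x,i)=\E\int_\tau^\infty h\,\widehat p_t
\Big(1-\frac{\bar q}{S_{\tau,t}}\Big)dt ,
\]
where the two terms have finite expectations, at most $p(x,i)$ and $i$. Since
$S_{\tau,t}\le S_t$, this is at most the right side of \eqref{Vgeneral}.
Equality holds for $\tau=\tau_{\bar q}$, because then $S_t\le\bar q$ for
$t<\tau$, and $S_{\tau,t}=S_t\ge\bar q$ for $t\ge\tau$.
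\end{proof}

It follows that, when favourable shocks are possible, the closed formula makes
the firm wait too long.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, $\bar q=q^\star$ if the shocks are
adverse. Otherwise $\bar q<q^\star$, and $V=g<F$ for $\bar q\le q<q^\star$. Thus
$V=F$ if and only if the shocks are adverse.
\end{corollary}

\begin{proof}
Start from $(1,1)$. We have $1-1/S_t=\int_1^\infty\ind{\tau_y\le t}\,y^{-2}dy$
and $\E\int_{\tau_y}^\infty h\,\widehat p_t\,dt=\E\,\widehat p_{\tau_y}$. Hence
\begin{equation}\label{compare}
c-\frac1{\bar q}=\int_1^\infty\E\,\widehat p_{\tau_y}\,\frac{dy}{y^2},
\qquad\text{whereas}\qquad
c-\frac1{q^\star}=\frac c{r_0}=\int_1^\infty cy^{1-r_0}\,\frac{dy}{y^2}.
\end{equation}
The process $M_t=\widehat p_tQ_t^{r_0-1}$ is a multiple of $\widehat H_t$, and
so a martingale. For $y>1$ this gives
\begin{equation}\label{overshoot}
y^{r_0-1}\,\E\,\widehat p_{\tau_y}\le\E\big[M_{\tau_y}\ind{\tau_y<\infty}\big]\le c .
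\end{equation}
The second inequality is an equality, since
$\E[M_t\ind{t<\tau_y}]\le cy^{r_0-1}e^{-ht}\to0$. For adverse shocks so is the
first, and \eqref{compare} gives $\bar q=q^\star$.

Otherwise there is $b>1$ such that jumps multiplying $Q$ by more than $b^3$
occur at a positive rate. For small $t_0$, the continuous factor of $Q$ stays in
$(1/b,b)$ on $[0,t_0]$ with positive probability. Independently, and with
positive probability, the first jump occurs before $t_0$ and is of that size.
When both happen, $Q$ jumps from below $b$ to above $b^2$. So the first
inequality in \eqref{overshoot} is strict for $b\le y\le b^2$, and
\eqref{compare} gives $\bar q<q^\star$. The remaining claims follow from
Proposition~\ref{general}, Lemma~\ref{envelope} and Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

With the corrected exponent, the formula of Nunes and Pimentel is the minimum of
the functions $a^{r_0}H+(1-a)p$. Under Assumption~\ref{ass}, it is therefore an
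upper bound for the option value whenever the exponent exists. It equals the
option value, and solves the HJB equation, exactly for adverse shocks. For other
shocks the threshold is given by \eqref{qbar}. The comparative statics in
\cite{NP} use the printed exponent and jumps of both signs, and we have not
re-examined them here.

\section{Proofs}

\subsection{Proof of Lemma \ref{powers}}

\begin{proof}
Substituting $u=x^\alpha i^\beta$ into $\Lg$ gives $\Lg u=\gamma u$. Next,
$\E\,e^{k\sigma_YW^Y_t}=e^{k^2\sigma_Y^2t/2}$, and conditioning on $N^Y_t$ gives
\[
\E\prod_{l=1}^{N^Y_t}(1+U^Y_l)^k
=\exp\big\{\lambda_Yt\,(\E[(1+U^Y)^k]-1)\big\}.
\]
By independence, $\E[(Y_t/Y_0)^k]=e^{t\psi_Y(k)}$, and so
$\E\,u(X_t,I_t)=e^{\gamma t}u(x,i)$. The martingale property follows because
$(\ln X,\ln I)$ has independent and stationary increments.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMR}
L.~H.~R. Alvarez, P.~Matom\"aki, and T.~A. Rakkolainen.
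A class of solvable optimal stopping problems of spectrally negative jump
diffusions. arXiv:1302.4181, 2013.

\bibitem{BF}
P.~Bank and H.~F\"ollmer.
American options, multi-armed bandits, and optimal consumption plans: a unifying
view. In {\em Paris--Princeton Lectures on Mathematical Finance 2002}, Lecture
Notes in Mathematics 1814, pages 1--42. Springer, 2003.

\bibitem{Ba}
E.~J. Baurdoux.
Examples of optimal stopping via measure transformation for processes with
one-sided jumps. {\em Stochastics}, 79:303--307, 2007.

\bibitem{BL}
M.~Beibel and H.~R. Lerche.
A new look at optimal stopping problems related to mathematical finance.
{\em Statistica Sinica}, 7:93--108, 1997.

\bibitem{CI}
S.~Christensen and A.~Irle.
A harmonic function technique for the optimal stopping of diffusions.
{\em Stochastics}, 83:347--363, 2011.

\bibitem{DLT}
D.~A. Darling, T.~Liggett, and H.~M. Taylor.
Optimal stopping for partial sums.
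{\em Annals of Mathematical Statistics}, 43:1363--1368, 1972.

\bibitem{DP}
A.~Dixit and R.~Pindyck.
{\em Investment Under Uncertainty}. Princeton University Press, 1994.

\bibitem{FM}
J.~Fajardo and E.~Mordecki.
Pricing derivatives on two-dimensional L\'evy processes.
{\em International Journal of Theoretical and Applied Finance}, 9:185--197, 2006.

\bibitem{GS}
H.~U. Gerber and E.~S.~W. Shiu.
Martingale approach to pricing perpetual American options on two stocks.
{\em Mathematical Finance}, 6:303--322, 1996.

\bibitem{MS}
R.~McDonald and D.~Siegel.
The value of waiting to invest.
{\em Quarterly Journal of Economics}, 101:707--727, 1986.

\bibitem{Mo}
E.~Mordecki.
Optimal stopping and perpetual options for L\'evy processes.
{\em Finance and Stochastics}, 6:473--493, 2002.

\bibitem{NP}
C.~Nunes and R.~Pimentel.
Analytical solution to an investment problem under uncertainties with shocks.
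arXiv:1509.04135, 2015.

\bibitem{NPP}
C.~Nunes, R.~Pimentel, and A.~Prior.
Study of the particular solution of a Hamilton--Jacobi--Bellman equation for a
jump-diffusion process. arXiv:1901.09572, 2019.

\bibitem{OS}
B.~{\O}ksendal and A.~Sulem.
{\em Applied Stochastic Control of Jump Diffusions}. Springer, 2007.

\end{thebibliography}
\end{document}
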